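\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\title{A fast deterministic parallel algorithm for minimum-cost
integral flows of any value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We reduce the minimum-cost integral flow problem to a short sequence of
rounds of independent tests for a perfect matching in a bipartite graph.
The number of rounds grows with the sum, rather than the product, of the
bit lengths of the capacities and the costs. Using the recent
deterministic matching test, we show that a deterministic CREW PRAM can
find a minimum-cost flow of value $k$, in an $n$-vertex network with
integral capacities and costs in $\{0,\dots,C\}$, in
$O(\log n\,\log (nkC))$ time with $(n+\log (kC))^{O(1)}$ processors.
The algorithm of Lingas and Persson is randomized, assumes $C=n^{O(1)}$,
and takes $O(k\log (kn)+\log^2 (kn))$ time on $2^k(kn)^{O(1)}$
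processors. Our main step finds a circulation whose cost is within
relative error $N^{-O(1)}$ of the minimum in $O(\log^2 N)$ time, where
$N$ is the length of the input written in binary. We also show that a
better dependence on $k$ would speed up the evaluation of circuits of
reachability gates.
\end{abstract}

\section{Introduction}

In the minimum-cost flow problem, we are given a directed graph on $n$
vertices with a source, a sink, and a capacity and a cost for each edge.
The task is to ship $k$ units from the source to the sink as cheaply as
possible. Shortest paths, bipartite matching and maximum flow are special
cases \cite{AMO93}. All data in this paper are integral. Unless stated
otherwise, the costs lie in $\{0,\dots,C\}$, where $C\ge 1$. Capacities
above $k$ are then useless, and we assume that they have been lowered
to $k$.

With capacities written in binary, already maximum flow is $P$-complete
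\cite{GSS82}. One should therefore expect the parallel time to grow
polynomially either with $n$ or with the bit length of the data. Orlin's
strongly polynomial algorithm takes $\tilde O(m)$ parallel time on a
network with $m$ edges \cite{O93}, see also \cite{KP26}. Interior point
methods use $\tilde O(\sqrt n\log (nkC))$ iterations \cite{BGJV25,LS14}.

If $k$ and $C$ are polynomial in $n$, the problem reduces to bipartite
matching with small weights. The latter has long been known to be in RNC
\cite{KUW86,MVV87}, and in 2026 Chatterjee, Ghosh, Gurjar, Raj and
Thierauf placed it in NC \cite{CGGRT26}. Larger data can be treated by
nesting a scaling of the costs inside a scaling of the capacities. In
this way, Orlin and Stein obtained RNC algorithms for numbers of
poly-logarithmic length \cite{OS93}. Even in radix $n$, nested scaling
solves about $(1+\log_n k)(1+\log_n C)$ polynomially bounded instances
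one after another. If we grant $O(\log^2 n)$ time for each of them, the
total is $O(\log (nk)\log (nC))$.

Lingas and Persson \cite{LP12} studied flows of small value. For
$C=n^{O(1)}$, they gave a randomized PRAM algorithm with running time
$O(k\log (kn)+\log^2 (kn))$ on $2^k(kn)^{O(1)}$ processors. For
$k=O(\log n)$, this is $O(\log^2 n)$ time on polynomially many processors.

In this paper, we deal with all magnitudes of capacities and costs at
once. We assign to each edge a scale, which bounds the flow it may have
to carry, and we replace the capacity constraints by a smooth convex
penalty. In the resulting problem, the optimal flow on an edge hardly
changes when the edges of much smaller scale are deleted and those of
much larger scale are contracted. Hence each edge can estimate its own
flow, independently of the other edges, from the optimal {\em value} of
one polynomially bounded instance. The estimates fit together, because
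they all approximate the same unique optimum.

This gives a deterministic approximation scheme for the minimum-cost
circulation problem with arbitrary integral capacities and costs of
either sign. On inputs of length $N$, it achieves relative error
$\varepsilon$ in $O(\log N\log (N/\varepsilon))$ time on $N^{O(1)}$
processors (Theorem~\ref{theo: approx}). Our main result follows: a
deterministic CREW PRAM can find a minimum-cost flow of value $k$ in
$$O(\log n\,\log (nkC))\ \mbox{ time, using }\ (n+\log (kC))^{O(1)}
\ \mbox{ processors}$$
(Theorem~\ref{theo: main}). Compared with \cite{LP12}, the randomness and
the restriction on the costs are gone, the time is linear in $\log k$
instead of $k$, and the factor $2^k$ in the number of processors becomes
a power of $\log k$. In particular, $O(\log^2 n)$ time suffices for all
$k,C\le n^{O(1)}$.

Our time bound is smaller than the one granted above to nested scaling by
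a factor of order $1+\log_n\min\{k,C\}$. The two agree when $k$ or $C$ is
polynomial in $n$, and the saving is almost quadratic when both are long
and of similar length. For example, if $k$ and $C$ have $\sqrt n$ bits,
none of the bounds quoted above is sublinear in $n$, whereas ours is
$O(\sqrt n\log n)$.

The same time bound holds for convex edge costs with marginal costs in
$\{0,\dots,C\}$, provided that $\log (kC)=n^{O(1)}$ and that the costs
can be evaluated in $O(\log^2 n)$ time on polynomially many processors
(Theorem~\ref{theo: convex}). Finally, we show that a flow of value
$n^{O(d)}$ can simulate $d$ successive layers of directed reachability
computations (Theorem~\ref{theo: hard}). Thus the term $\log n\log k$
cannot be improved unless such layers can be evaluated in $o(\log^2 n)$
amortized time each.

\par\vskip 3pt\noindent
{\bf Related work.}
From \cite{CGGRT26} we need only the unweighted decision procedure, which
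we use in the version of Kopparty and Saraf \cite{KS26}. Serna and
Spirakis gave an RNC approximation scheme for maximum flow \cite{SS91}.
Stein and Wein showed that approximating the cost of a minimum-cost
maximum flow is $P$-complete \cite{SW92}. This does not conflict with
Theorem~\ref{theo: approx}, where no flow value is prescribed.

Several of our ingredients have a history. Contracting edges of large
capacity is central in \cite{O93}, and separating variables by scale
underlies the layered least squares method of Vavasis and Ye \cite{VY96}.
Comparing two convex optima along a cycle of their difference goes back
to Minty \cite{M60} and to Granot and Veinott \cite{GV85}. For the
linearization of convex costs on a grid, see \cite{HS90}. Our estimate of
the optimal cost uses Wallacher's minimum ratio cycles \cite{W91}, and
solving the problem by repeatedly closing a fraction of the gap is in the
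spirit of \cite{BT89,W91}. The geometrically decreasing capacities in
Section~7 are borrowed from \cite{GSS82}.

\par\vskip 3pt\noindent
{\bf Organization.}
Section~2 fixes the notation and the model. Section~3 puts known tools
into the form we need. In Section~4, we solve smooth circulation problems
whose edges have arbitrary scales. Section~5 derives the approximation
scheme, and Section~6 the exact algorithms. Section~7 contains the
simulation of reachability circuits.

\section{Terminology}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary unless a base is
shown. The input of the flow problem has $n\ge 2$ vertices and no
parallel edges. All other graphs may have loops and parallel edges.

A {\em circulation} in a directed graph $(V,E)$ is a vector
$x\in\mathbb{R}^E$ for which inflow equals outflow at each vertex. Its
entries may be negative. Given capacities $u$ and costs $c$, it is
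{\em feasible} if $0\le x\le u$, and its cost is $c\cdot x$.
A {\em cycle vector} is a circulation $\chi\in\{0,1,-1\}^E$ obtained by
sending one unit around a simple cycle of the underlying undirected
graph. We use the following textbook facts on graphs with at most $m$
edges \cite{AMO93}.

\begin{description}
\item[(F1)] Each circulation $x$ is a sum of at most $m$ terms
$\alpha\chi$, where $\alpha>0$, $\chi$ is a cycle vector, and
$\chi_ex_e\ge\alpha$ whenever $\chi_e\ne 0$.
\item[(F2)] The circulations lying between given integral lower and upper
bounds form a polytope with integral vertices.
\item[(F3)] Let $x$ be a feasible circulation. Augmenting $x$ by a
feasible circulation of its residual network preserves feasibility and
adds the costs. The minimum cost in the residual network equals the
original minimum cost minus $c\cdot x$.
\end{description}

Our resource bounds refer to a size parameter $N\ge 2$. Graphs have
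$N^{O(1)}$ vertices and edges, and the numbers we compute with are dyadic
rationals with $N^{O(1)}$ bits. An integer is {\em small} if its absolute
value is $N^{O(1)}$. The machine is a deterministic CREW PRAM with words
of $O(\log N)$ bits, so arithmetic on long numbers is fully charged.
A computation is {\em fast} if it takes $O(\log^2 N)$ time on $N^{O(1)}$
processors.

With $N^{O(1)}$ processors, one can multiply two numbers, and add, sort
or take the minimum of $N^{O(1)}$ numbers, in $O(\log N)$ time. Integer
division is fast. By repeated matrix squaring, so are the detection of a
negative cycle and the computation of shortest paths, maximum bottleneck
paths, connected components and maximum spanning forests. See \cite{KR90}
for these standard tools.

\section{Unit-capacity circulations and rounding}

The three lemmas of this section are known in substance. The first two
compute only an optimal value, not an optimal solution.

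\begin{lemma}\label{lem: match}
The maximum weight of a matching in a bipartite graph with small positive
integral weights can be computed fast.
\end{lemma}

\begin{proof}
Consider first an unweighted graph with $\nu$ vertices on each side, and
a prime $p$ with $3\nu^3<p\le 6\nu^3$. By
\cite[Theorem~1.1 and Appendix~A]{KS26}, the graph has a perfect matching
iff an explicit $O(\nu^3)\times O(\nu^3)$ matrix over the field $F_p$ has
linearly independent rows. An entry of this matrix is an entry of the
adjacency matrix times a sum of $O(\nu^2)$ products of two binomial
coefficients and two powers, with arguments and exponents $O(\nu^3)$.
So the matrix can be built fast. A field operation takes constant time by
table look-up, and hence the rank can be computed fast \cite{M87}.

There is a matching of size $\nu-i$ iff a perfect matching exists after
adding to each side $i$ vertices adjacent to all old vertices of the
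other side. Trying all $i$ in parallel gives the maximum size of a
matching.

For weights, we use the unfolded graph of Kao, Lam, Sung and Ting
\cite{KLST01}. Each vertex $v$ gets copies $v^1,v^2,\dots$, and an edge
$ab$ of weight $\omega$ is replaced by the edges $a^ib^{\omega+1-i}$,
$i\in[\omega]$. A matching of weight $\mu$ unfolds to a matching of size
$\mu$. Conversely, if $\mu$ is the maximum weight, Egerv\'ary's theorem
gives integers $y_v\ge 0$ with sum $\mu$ such that $y_a+y_b\ge\omega$ for
each edge $ab$ of weight $\omega$. The $\mu$ copies $v^i$ with $i\le y_v$
cover all unfolded edges. So the maximum size of a matching in the
unfolded graph is $\mu$.
\qed \end{proof}

\begin{lemma}\label{lem: unit}
If all capacities are $1$ and the costs are small integers, then the
minimum cost of a feasible circulation can be computed fast.
\end{lemma}

\begin{proof}
Loops are treated separately: we use exactly those of negative cost. Let
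there be $M$ other edges, with costs of absolute value at most $A$. Form
a bipartite graph with a left and a right copy of each edge. Join the two
copies of $e$ at cost $0$. Join the left copy of $e$ to the right copy of
$f$ at cost $c_e$ whenever $f$ starts where $e$ ends. A perfect matching
is a permutation of the edges whose non-trivial cycles are edge-disjoint
closed trails, so it yields a $0$--$1$ circulation of the same cost. Each
$0$--$1$ circulation arises in this way, and by (F2) one of them is
optimal.

Give an edge of cost $a$ in the bipartite graph the weight $2MA+1-a$.
Then each perfect matching is heavier than each non-perfect one, and
Lemma~\ref{lem: match} applies.
\qed \end{proof}

The next lemma is flow rounding by Euler partitions, cf.\ \cite{C95}.

\begin{lemma}\label{lem: round}
Let $c$ be a cost vector and $x$ a circulation such that $2^bx$ is
integral, where $b=O(\log N)$. An integral circulation $z$ with
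$\lfloor x\rfloor\le z\le\lceil x\rceil$ and $c\cdot z\le c\cdot x$ can
be found fast.
\end{lemma}

\begin{proof}
For $j=b,b-1,\dots,1$, we do the following, starting with $2^jx$
integral. Call an edge $e$ odd if $2^jx_e$ is odd. By conservation, each
vertex meets an even number of ends of odd edges. Pairing these ends
partitions the odd edges into closed undirected trails. Send $2^{-j}$
units around each trail, in a direction of non-positive cost. Now
$2^{j-1}x$ is integral, and no entry has moved past an integer. By
sorting, pointer jumping and summation, each value of $j$ takes
$O(\log N)$ time.
\qed \end{proof}

\section{Smooth costs on edges of arbitrary scales}

Let $G$ be a directed graph with at most $m\ge 1$ edges, and let
$P\ge 4m$ be a small power of two. A {\em $P$-smooth instance} on $G$
assigns to each edge $e$ a {\em scale} $r_e\in\{1,2,4,\dots\}$ and a
differentiable function $g_e:\mathbb{R}\to\mathbb{R}$ such that
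\begin{equation}\label{eq: smooth}
g_e(0)=0,\qquad |g_e'(0)|\le P,\qquad
1\le\frac{g_e'(a)-g_e'(b)}{a-b}\le P\quad\mbox{for all } a\ne b.
\end{equation}
We assume that $g_e$ can be evaluated fast at dyadic points. The scales
need not be small. The objective is to minimize
$$F(x)=\sum_e g_e(x_e/r_e)$$
over all circulations $x$ in $G$. There are no capacities. We write
$\|x\|^2=\sum_e(x_e/r_e)^2$.

\begin{lemma}\label{lem: basic}
A $P$-smooth instance has a unique minimizer $x$. For each edge $e$, we
have $|x_e|\le P^2r_e$ and $|g_e'(x_e/r_e)|\le P^3$. For each circulation
$z$,
\begin{equation}\label{eq: first}
\sum_e \frac{z_e}{r_e}\,g_e'(x_e/r_e)=0,
\end{equation}
\begin{equation}\label{eq: growth}
\frac12\|z-x\|^2\le F(z)-F(x)\le\frac P2\|z-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $F$ is strongly convex and the circulations form a linear
space. So the minimizer exists, is unique, and satisfies
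(\ref{eq: first}). Integrating (\ref{eq: smooth}) and applying
(\ref{eq: first}) to $z-x$ gives (\ref{eq: growth}). Next,
$0=F(0)\ge F(x)\ge\frac12\|x\|^2-P\sqrt m\,\|x\|$. Hence
$|x_e|/r_e\le\|x\|\le 2P\sqrt m\le P^{3/2}$, and
$|g_e'(x_e/r_e)|\le P+P^{5/2}\le P^3$.
\qed \end{proof}

Fix a small power of two $W$ and an edge $e$. Call an edge $f$ {\em thin}
if $r_f<r_e/W$, {\em thick} if $r_f>Wr_e$, and {\em medium} otherwise.
The {\em window} $G_e$ is obtained from $G$ by deleting the thin edges
and contracting the thick ones. Thus its vertices are the undirected
components of the spanning subgraph of thick edges, and its edges are all
the medium edges, some of which may have become loops. With the inherited
scales and functions, $G_e$ is again a $P$-smooth instance. We denote its
objective by $F_e$.

The following lemma is the key to our method. It says that the window of
$e$ almost determines the optimal flow on $e$.

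\begin{lemma}\label{lem: local}
Let $x$ and $y$ be the minimizers in $G$ and $G_e$, respectively. Then
$|x_e-y_e|\le P^4r_e/W$.
\end{lemma}

\begin{proof}
Under $y$, the net inflow into each thick component is zero. We can
therefore extend $y$ to a circulation in $G$ that vanishes on the thin
edges, by balancing each component along a spanning tree. Let
$\Delta=x-y$, and suppose that $|\Delta_e|>P^4r_e/W$.

By (F1), there is a cycle vector $\chi$ with $\chi_e\ne 0$ such that
$$\chi_f\Delta_f\ge|\Delta_e|/m>P^3r_e/W
\quad\mbox{whenever }\chi_f\ne 0.$$
A thin edge $f$ has $|\Delta_f|=|x_f|\le P^2r_e/W$ by
Lemma~\ref{lem: basic}. Hence $\chi$ vanishes on the thin edges, and its
restriction to the medium edges is a circulation in $G_e$. Apply
(\ref{eq: first}) to $\chi$ in $G$ and to this restriction in $G_e$, and
subtract. We obtain
$$\sum_{f\ \mathrm{medium}}\frac{\chi_f}{r_f}
\bigl(g_f'(x_f/r_f)-g_f'(y_f/r_f)\bigr)
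=-\sum_{f\ \mathrm{thick}}\frac{\chi_f}{r_f}\,g_f'(x_f/r_f).$$
By (\ref{eq: smooth}) and the choice of $\chi$, the term of $f$ on the
left is at least $\chi_f\Delta_f/r_f^2\ge 0$. So the left side is at
least $|\Delta_e|/r_e^2$. By Lemma~\ref{lem: basic}, the right side is at
most $mP^3/(Wr_e)$. Thus $|\Delta_e|\le mP^3r_e/W$, a contradiction.
\qed \end{proof}

Inside a window all scales are polynomially related. A single grid is
therefore adequate for all its edges.

\begin{lemma}\label{lem: window}
Let $y$ be the minimizer in $G_e$. An integral multiple $\tilde x_e$ of
$r_e/W^2$ with $|\tilde x_e-y_e|\le Pr_e/W$ can be computed fast.
\end{lemma}

\begin{proof}
Let $h=r_e/W^2$, $J=P^2W^3$ and $T=JW^2$. Each medium edge $f$ satisfies
$W^{-3}\le h/r_f\le W^{-1}$. Put $\gamma_f(i)=g_f(ih/r_f)$ and
$$a_{f,i}=\bigl\lfloor T(\gamma_f(i)-\gamma_f(i-1))\bigr\rfloor
\qquad(-J<i\le J).$$
By (\ref{eq: smooth}), these integers are small and non-decreasing in
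$i$. Define $A_f$ on $\{-J,\dots,J\}$ by $A_f(0)=0$ and
$A_f(i)-A_f(i-1)=a_{f,i}$. Then
\begin{equation}\label{eq: grid}
|A_f(i)/T-\gamma_f(i)|\le J/T=W^{-2}.
\end{equation}
Let $A^*$ be the minimum of $\sum_fA_f(j_f)$ over the integral
circulations $j$ in $G_e$ with entries in $[-J,J]$. Among the minimizers,
let $j^*$ be one with the least entry on $e$. We take
$\tilde x_e=hj^*_e$.

We first bound the error. By Lemma~\ref{lem: basic}, $|y_f|/h\le J$ for
all medium $f$. By (F2), there is an integral circulation $j$ between
$\lfloor y/h\rfloor$ and $\lceil y/h\rceil$. Its entries are in $[-J,J]$,
and $\|hj-y\|^2\le m/W^2$. By (\ref{eq: growth}) and (\ref{eq: grid}),
\begin{align*}
\frac12\|hj^*-y\|^2&\le F_e(hj^*)-F_e(y)
\le F_e(hj)-F_e(y)+\frac{2m}{W^2}\\
&\le\frac{Pm/2+2m}{W^2}\le\frac{P^2}{2W^2}.
\end{align*}
In particular, $|hj^*_e-y_e|\le Pr_e/W$.

It remains to compute $j^*_e$. Replace each edge $f$ of $G_e$ by $J$
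forward edges of costs $a_{f,1},\dots,a_{f,J}$ and $J$ backward edges of
costs $-a_{f,0},\dots,-a_{f,1-J}$, all of capacity $1$. Both lists are
non-decreasing, and a forward and a backward copy together have
non-negative cost. So the cheapest way to carry a net amount $i$ on the
copies of $f$ costs $A_f(i)$. Now multiply all costs by $2J+1$, add $1$
to the cost of each forward copy of $e$, and subtract $1$ from the cost
of each backward copy of $e$. The minimum cost of a feasible circulation
becomes $(2J+1)A^*+j^*_e$. We compute it by Lemma~\ref{lem: unit}, and
recover $j_e^*\in[-J,J]$ from its residue modulo $2J+1$.
\qed \end{proof}

The estimates $\tilde x_e$ need not satisfy flow conservation. We restore
it in such a way that the error of an edge is never passed to an edge of
smaller scale.

\begin{theorem}\label{theo: smooth}
Let $x$ be the minimizer of a $P$-smooth instance, and let $1/\eta$ be a
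small power of two. One can compute fast a circulation $\hat x$ such that
$|\hat x_e-x_e|\le\eta r_e$ for all edges $e$, and $2^b\hat x$ is
integral for some $b=O(\log N)$.
\end{theorem}

\begin{proof}
Let $W=P^5/\eta$. For all edges $e$ in parallel, build $G_e$ and compute
$\tilde x_e$. By Lemmas \ref{lem: local} and \ref{lem: window},
$|\tilde x_e-x_e|\le 2P^4r_e/W$, and $W^2\tilde x_e$ is an integer.

Find a maximum spanning forest $\mathcal T$ of the underlying undirected
graph with respect to the scales. For $f\notin\mathcal T$, let $\chi^f$
be the cycle vector of the fundamental cycle of $f$, with $\chi^f_f=1$.
A circulation is determined by its entries outside $\mathcal T$, so
$x=\sum_{f\notin\mathcal T}x_f\chi^f$. We output
$\hat x=\sum_{f\notin\mathcal T}\tilde x_f\chi^f$. Since $\mathcal T$ is
maximum, $\chi^f_e\ne 0$ implies $r_f\le r_e$. Hence
$|\hat x_e-x_e|\le 2mP^4r_e/W\le\eta r_e$. Also, $W^2\hat x$ is integral.
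\qed \end{proof}

\section{Finding circulations of almost minimum cost}

In this section, the network has at most $m$ edges, positive integral
capacities $u_e$, and integral costs $c_e$ of either sign. None of these
numbers has to be small. We denote the minimum cost of a feasible
circulation by $-\Gamma$. By (F2), $\Gamma$ is a non-negative integer.
It is zero iff there is no negative directed cycle, which can be tested
fast.

To apply Theorem~\ref{theo: smooth}, we need scales under which no edge
contributes much more than $\Gamma$ to the cost. We also need a
circulation $w$ that can lift slightly negative entries back to zero.

\begin{lemma}\label{lem: scales}
Suppose that $\Gamma>0$. One can compute fast a power of two
$\lambda\le 2\Gamma$, a subgraph $G$, and for the edges $e$ of $G$ dyadic
costs $c'_e$, scales $r_e\in\{1,2,4,\dots\}$ and integers $w_e$, such
that:
\begin{description}
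\item[(a)] $c'\cdot z=c\cdot z$ for each circulation $z$ in $G$, and
$|c'_e|\,r_e\le 2m\lambda$;
\item[(b)] $r_e\le u_e$, and $w$ is a circulation with
$r_e\le w_e\le mr_e$;
\item[(c)] some minimum-cost feasible circulation $x^\circ$ vanishes
outside $G$ and satisfies $x^\circ_e\le 2mr_e$ on $G$.
\end{description}
\end{lemma}

\begin{proof}
Let $\bar u_e$ be the largest power of two not exceeding $u_e$. Let
$\lambda$ be the least number in $\{1,2,4,\dots\}$ for which the lengths
$c_e+\lambda/\bar u_e$ admit no negative directed cycle. Each
$\lambda\ge\max_e|c_e|u_e$ has this property, so it suffices to test
$N^{O(1)}$ candidates in parallel. If $\lambda=1$, then
$\lambda\le 2\Gamma$ since $\Gamma\ge 1$. Otherwise, some simple directed
cycle $Z$ satisfies
$\sum_{e\in Z}c_e<-\frac\lambda2\sum_{e\in Z}1/\bar u_e$. Sending
$\min_{e\in Z}\bar u_e$ units around $Z$ is feasible and costs less than
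$-\lambda/2$. So again $\lambda\le 2\Gamma$.

Let $\pi(v)$ be the least length of a possibly empty path ending at $v$,
under the lengths $c_e+\lambda/\bar u_e$. For $e=(a,b)$, put
$c'_e=c_e+\pi(a)-\pi(b)$. Circulations have the same cost under $c$ and
$c'$, and $c'_e\ge-\lambda/\bar u_e\ge-2\lambda/u_e$.

Fix an integral optimal circulation $x^\circ$. The terms $c'_ex^\circ_e$
are all at least $-2\lambda$ and have a negative sum, so each of them is
at most $2m\lambda$. Put
$u'_e=\min\{u_e,\lfloor 2m\lambda/c'_e\rfloor\}$ if $c'_e>0$, and
$u'_e=u_e$ otherwise. Then $x^\circ\le u'\le u$, and
$|c'_e|u'_e\le 2m\lambda$ for all $e$.

Let $\beta_e$ be the maximum of $\min_{f\in Z}u'_f$ over the simple
directed cycles $Z$ through $e$, and let $Z_e$ attain it. If there is no
such cycle, put $\beta_e=0$. These are bottleneck path computations.
Clearly $\beta_e\le u'_e$, and (F1) gives $x^\circ_e\le m\beta_e$. Let
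$G$ consist of the edges with $\beta_e\ge 1$, and let $r_e$ be the
largest power of two not exceeding $\beta_e$. This yields (a), (c) and
$r_e\le u_e$.

If $e$ is in $G$ and $f\in Z_e$, then $\beta_f\ge\beta_e$. So $f$ is in
$G$ and $r_f\ge r_e$. Let $w$ send $r_e$ units around $Z_e$ for each edge
$e$ of $G$. An edge $f$ receives $r_f$ units from its own cycle and at
most $r_f$ units from each other one. This proves (b).
\qed \end{proof}

\begin{lemma}\label{lem: step}
Let $q\ge 8m$ be a small power of two. An integral feasible circulation
of cost at most $-(1-1/q)\Gamma$ can be found fast.
\end{lemma}

\begin{proof}
If $\Gamma=0$, we return the zero circulation. Otherwise, we apply
Lemma~\ref{lem: scales} and work in $G$. Let $\eta=q^{-4}$ and
$D=q^{20}$. Let $\delta_e(\xi)$ be the distance from $\xi$ to the
interval $[0,u_e/r_e]$, and define
$$g_e(\xi)=\frac{c'_er_e}{\eta\lambda}\,\xi+\frac12\,\xi^2
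+\frac D2\,\delta_e(\xi)^2 .$$
We have $g_e(0)=0$, and $|g'_e(0)|\le 2m/\eta$ by (a). The difference
quotients of $g'_e$ lie in $[1,D+1]$. So this is a $P$-smooth instance
with $P=2D$. On circulations, its objective equals
$$F(x)=\frac{c\cdot x}{\eta\lambda}+\frac12\|x\|^2
+\frac D2\sum_e\delta_e(x_e/r_e)^2 .$$

Let $x$ be its minimizer. By (c),
$F(x)\le F(x^\circ)\le-\Gamma/(\eta\lambda)+2m^3$. Hence
$$c\cdot x\le-\Gamma+2m^3\eta\lambda .$$
The first two terms of $g_e$ always add up to at least $-2m^2/\eta^2$.
Since $F(x)\le F(0)=0$, each edge satisfies
$$\delta_e(x_e/r_e)^2\le\frac{4m^3}{\eta^2D}\le q^{-9}\le\eta^2 .$$
Compute $\hat x$ by Theorem~\ref{theo: smooth}. By (a),
$|c\cdot(\hat x-x)|=|c'\cdot(\hat x-x)|\le 2m^2\eta\lambda$. Therefore
$$-2\eta r_e\le\hat x_e\le u_e+2\eta r_e
\qquad\mbox{and}\qquad
c\cdot\hat x\le-\Gamma+4m^3\eta\lambda .$$

Let $z=\hat x+2\eta w$. By (b),
$$0\le z_e\le u_e+2(m+1)\eta r_e\le(1+q^{-3})u_e .$$
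By (a) and (b), $|c\cdot w|=|c'\cdot w|\le 2m^3\lambda$. Using
$\lambda\le 2\Gamma$ and $m\le q/8$, we get
$$c\cdot z\le-\Gamma+8m^3\eta\lambda
\le-\Bigl(1-\frac1{32q}\Bigr)\Gamma .$$
Thus $(1-q^{-3})z$ is a feasible circulation of cost at most
$-(1-1/q)\Gamma$. Its entries have a small power of two as a common
denominator. We round it by Lemma~\ref{lem: round}. The result is
feasible because the capacities are integral.
\qed \end{proof}

\begin{theorem}\label{theo: approx}
Consider a network with integral capacities and integral costs of either
sign, whose binary encoding has length $N^{O(1)}$. Let $-\Gamma$ be the
minimum cost of a feasible circulation, and let $0<\varepsilon<1$.
A deterministic CREW PRAM can find an integral feasible circulation of
cost at most $-(1-\varepsilon)\Gamma$ in
$O(\log N\,\log (N/\varepsilon))$ time, using $N^{O(1)}$ processors.
\end{theorem}

\begin{proof}
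Let $q$ be the least power of two with $q\ge\max\{16m,N\}$. Start from
the zero circulation. In each round, apply Lemma~\ref{lem: step} to the
residual network, without its edges of capacity zero, and augment by the
result. The residual network has at most $2m$ edges, and its data are
integers no longer than those of the input. By (F3), each round divides
the difference between the current cost and $-\Gamma$ by at least $N$.
So $\lceil\log_N(1/\varepsilon)\rceil$ rounds suffice, and each takes
$O(\log^2N)$ time.
\qed \end{proof}

\section{Minimum-cost integral flow in $O(\log n\,\log (nkC))$ time}

An integral circulation whose cost exceeds the minimum by less than $1$
is optimal. This turns Theorem~\ref{theo: approx} into our main result.
We state it so that negative costs are covered as well.

\begin{theorem}\label{theo: main}
Consider a network with $n$ vertices, a source and a sink, integral
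capacities at most $U$, and integral costs in $[-C,C]$, where $C\ge 1$.
Let $k\in[U]$. A deterministic CREW PRAM can find an integral
minimum-cost flow of value $k$, or report that no flow of value $k$
exists, in $O(\log n\,\log (nUC))$ time, using $(n+\log (UC))^{O(1)}$
processors.

For non-negative costs, the capacities may be lowered to $k$. The bounds
then become $O(\log n\,\log (nkC))$ time and $(n+\log (kC))^{O(1)}$
processors.
\end{theorem}

\begin{proof}
Add a return edge from the sink to the source, of capacity $k$ and cost
$-nC$, and consider an integral minimum-cost feasible circulation. If it
saturates the return edge, then its restriction to the original edges is
a minimum-cost flow of value $k$. If it does not, then no flow of value
$k$ exists. Indeed, otherwise there would be a simple augmenting path
from the source to the sink. Sending one unit along it costs at most
$(n-1)C$, and returning that unit gains $nC$, contrary to optimality.

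To find the circulation, put $L=\lceil\log (UC)\rceil$ and $N=n+L$. There
are at most $2n^2$ edges, so $\Gamma\le 2n^3UC$.
Theorem~\ref{theo: approx} with $\varepsilon=1/(4n^3UC)$ yields an
optimal circulation in $O(\log N\,\log (nUC))$ time on $N^{O(1)}$
processors.

This is the claimed bound whenever $L$ is polynomial in $n$. For longer
numbers, we use minimum mean cycle canceling \cite{GT89}. For some
constant $a\ge 1$, it finds an integral optimal circulation by $O(n^a)$
additions, comparisons and multiplications of integers with
$O(L+\log n)$ bits. We switch to it if $L>n^{2a}$. Performing these
operations one at a time then takes
$O(n^a\log N)=O(\sqrt L\log L)=O(L)$ time.

Finally, if the costs are non-negative, then some minimum-cost flow of
value $k$ is acyclic, and so it carries at most $k$ units on each edge.
\qed \end{proof}

\begin{corollary}
In an $n$-vertex network with integral capacities and non-negative
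integral costs bounded by $n^{O(1)}$, a minimum-cost flow of any integral
value $k\le n^{O(1)}$, if one exists, can be found by a deterministic
CREW PRAM in $O(\log^2n)$ time with $n^{O(1)}$ processors.
\end{corollary}

Theorem~\ref{theo: approx} accepts parallel edges of very different
capacities and costs. For this reason, convex costs need no further level
of scaling.

\begin{theorem}\label{theo: convex}
Consider a network with $n$ vertices, a source and a sink, and integral
capacities $u_e\le U$. Let $k\in[U]$, $C\ge 1$ and
$N=n+\lceil\log (UC)\rceil$. Suppose that sending $i$ units along $e$
costs $c_e(i)$, where $c_e:\{0,\dots,u_e\}\to\mathbb Z$ can be evaluated
fast, and the differences $c_e(i+1)-c_e(i)$ are non-decreasing and lie in
$[-C,C]$. A deterministic CREW PRAM can find a cheapest integral flow of
value $k$, if one exists, in $O(\log N\,\log (nUC))$ time, using
$N^{O(1)}$ processors.
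\end{theorem}

\begin{proof}
After adding the same return edge as before, it suffices to find an
optimal integral circulation. Let $x^\circ$ be one. Let $x$ be the
current integral feasible circulation, and let its cost exceed the
optimum by $\Gamma$. Initially, $x=0$ and $\Gamma\le 2n^3UC$. It is
enough to divide $\Gamma$ by $N$ by a fast computation.

Let $\psi_e(i)=c_e(x_e+i)-c_e(x_e)$, extended piecewise linearly to a
convex function on $I_e=[-x_e,u_e-x_e]$. Let $\rho$ be the least power of
two with $\rho\ge 2N$, and let $\sigma=1-1/\rho$. Let $B$ be the set of
integers $\pm i2^j$ with integral $0\le i<2\rho$ and $j\ge 0$.
Consecutive elements of $B$ differ by a power of two, and $B\cap I_e$ has
$N^{O(1)}$ elements. For each integer $d$, truncating its binary
expansion gives an element of $B$ between $\sigma d$ and $d$.

Let $\hat\psi_e$ be the piecewise linear interpolation of $\psi_e$ at the
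points of $B\cap I_e$, defined on their convex hull. It is convex,
vanishes at $0$, and is at least $\psi_e$. Put $d=x^\circ-x$. If
$d_e\ne 0$, choose $b\in B$ between $\sigma d_e$ and $d_e$. Then
$b\in I_e$, and by convexity
$$\hat\psi_e(\sigma d_e)\le\frac{\sigma d_e}{b}\,\psi_e(b)
\le\sigma\,\psi_e(d_e).$$
Hence the circulation $\sigma d$ satisfies
$\sum_e\hat\psi_e(\sigma d_e)\le-\sigma\Gamma$.

Form a network with one edge for each interpolation segment of each
$\hat\psi_e$, whose capacity is the length of the segment. A segment to
the right of $0$ gives a forward copy of $e$, with the slope as its cost.
A segment to the left of $0$ gives a backward copy, with minus the slope
as its cost. By convexity, the cheapest way to carry a net amount $\xi$
on these copies costs $\hat\psi_e(\xi)$. So the minimum cost in this
network is at most $-\sigma\Gamma$. Its costs become integral when
multiplied by $2^{\lceil\log U\rceil}$. By Theorem~\ref{theo: approx}
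with $\varepsilon=1/\rho$, we can find fast an integral feasible
circulation in it of cost at most $-\sigma^2\Gamma$. We add its net
amounts to $x$. The result is feasible, and since
$\psi_e\le\hat\psi_e$, its cost exceeds the optimum by at most
$(1-\sigma^2)\Gamma\le\Gamma/N$.
\qed \end{proof}

\section{Large flows simulate iterated reachability}

A {\em reachability gate} reads its inputs as the adjacency matrix of a
directed graph on $[p]$, for some $p\ge 2$, and outputs $1$ iff there is
a path from $1$ to $p$. A {\em reachability circuit} is an acyclic
circuit of such gates with one designated output gate. Each input of a
gate is a constant, the output of another gate, or the negation of such
an output. The size of the circuit is the total number of gate inputs.
The level of a gate is the number of gates on a longest chain ending at
it, and the depth is the largest level.

Level by level, a CREW PRAM evaluates a circuit of size $S$ and depth $d$
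in $O(d\log^2S)$ time on $S^{O(1)}$ processors. We know of no
asymptotically faster method with polynomially many processors.

\begin{theorem}\label{theo: hard}
From a reachability circuit of size $S$ and depth $d$, one can construct
in logarithmic space an integer $k=S^{O(d)}$ and a network with
$S^{O(1)}$ vertices, capacities in $[k]$ and costs in $\{0,1\}$, such
that the minimum cost of a flow of value $k$ is odd iff the circuit
outputs $1$.
\end{theorem}

\begin{proof}
We first remove the negations. Non-reachability is accepted by a
non-deterministic machine in logarithmic space \cite{I88,S88}. The
presence of an edge in its configuration graph depends on at most one
input bit. So the negation of a reachability gate is a reachability gate
of polynomial size over the same inputs, their negations and constants.
We add this companion to each gate. Each value and its negation are now
available as constants or as outputs of gates on the same level.

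Next, we express each gate by a bipartite graph. Take left vertices $i^+$
for $1\le i<p$ and right vertices $j^-$ for $1<j\le p$, and join $i^+$ to
$i^-$ for $1<i<p$. If we also joined $i^+$ to $j^-$ for each present edge
$(i,j)$ with $i\ne j$, $i<p$ and $j>1$, a perfect matching would exist
iff $p$ is reachable from $1$. Instead, for each such potential edge we
add three vertices:
\begin{itemize}
\item a right vertex $b_{ij}$, adjacent to $i^+$;
\item a left vertex adjacent to $b_{ij}$ and $j^-$, which is {\em active}
iff $(i,j)$ is present;
\item a left vertex adjacent only to $b_{ij}$, which is active iff
$(i,j)$ is absent.
\end{itemize}
The vertices $i^+$ are always active. Let $B$ be the set of right
vertices, and let $\nu$ be the maximum size of a matching between $B$ and
the active vertices. Exactly $|B|$ vertices are active. In a perfect
matching of these with $B$, the vertex $b_{ij}$ of an absent edge is
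taken by its pendant neighbor, while a present edge acts as a twice
subdivided edge $i^+j^-$. Hence the gate outputs $1$ iff $\nu=|B|$.

The network has a source $s$, a sink $t$, and a vertex $v_g$ for each
gate $g$. The {\em gadget} of $g$ has the vertices of its bipartite graph
as private vertices. It contains the edge $(s,v_g)$ of capacity $1$ and
the following edges of capacity $2$:
\begin{itemize}
\item the edges of the bipartite graph, directed from left to right;
\item $(v_g,b)$ and $(b,t)$ for each $b\in B$;
\item $(v_{g'},a)$ for each left vertex $a$ whose activity is the output
of a gate $g'$, and $(s,a)$ for each left vertex $a$ whose activity is
the constant $1$.
\end{itemize}
View a cut as an assignment of $1$ to the source side and $0$ to the sink
side. Suppose that each gate $g'$ feeding $g$ has its correct value at
$v_{g'}$, and minimize the contribution of the gadget of $g$ over its
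private vertices. For $v_g=1$, the minimum is $2|B|$: each $b\in B$ costs
$2$, and nothing else is paid if all private vertices get $1$. For
$v_g=0$, it is $1+2\nu$, by the max-flow min-cut theorem. In both cases
$\nu=|B|$ and $\nu<|B|$, the correct value of $v_g$ is cheaper by at
least $1$.

Let $R$ be the least power of two exceeding the total capacity of all
gadgets, so $R=S^{O(1)}$. Multiply the capacities in each gadget of level
$i$ by $2R^{d-i}$. Add an edge of capacity $1$ from the vertex of the
output gate to $t$.

We claim that each minimum cut gives all vertices $v_g$ their correct
values. Otherwise, take a wrong gate $g$ of least level $i$, and reassign
$v_g$ and its private vertices optimally. Its gadget saves at least
$2R^{d-i}$. Apart from this gadget, only the added unit edge and gadgets
of levels above $i$ are affected. Their total capacity is at most
$2R^{d-i}-1$, so the cut was not minimum.

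All capacities except that of the added edge are even. By the claim, the
maximum flow value $\mu$ is odd iff the circuit outputs $1$. Let
$k=2R^d$, which exceeds the total capacity. Give all edges cost $0$, and
add an edge $(s,t)$ of capacity $k$ and cost $1$. The minimum cost of a
flow of value $k$ is $k-\mu$, which has the parity of $\mu$.
\qed \end{proof}

A construction in logarithmic space takes $O(\log S)$ time on a CREW PRAM
with $S^{O(1)}$ processors \cite{KR90}. On the networks above, the bound
of Theorem~\ref{theo: main} is $O(d\log^2S)$. Hence an
$o(\log n\,\log (nk))$-time algorithm with polynomially many processors,
even for costs in $\{0,1\}$, would evaluate reachability circuits in
$o(d\log^2S)$ time. This is a reduction, not an unconditional lower
bound.

\section{Final remarks}

We have shown that $O(1+\log_n(kC))$ rounds of matching tests suffice to
find a minimum-cost flow of value $k$. The degree of the polynomial in
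our processor bound is large, and we have not tried to reduce it.

As in \cite{LP12}, time is measured on a PRAM. We do not claim Boolean
circuits of depth $O(\log^2n)$ for polynomially bounded data, since
Lemma~\ref{lem: round} performs logarithmically many pointer jumping
computations in sequence.

Theorem~\ref{theo: hard} accounts for the dependence on $k$ only. We
leave open whether, for polynomially bounded $k$, the dependence on
$\log C$ can be made poly-logarithmic while the dependence on $n$ remains
so.

\begin{thebibliography}{99}

\bibitem{AMO93}
R.K. Ahuja, T.L. Magnanti and J.B. Orlin.
Network Flows: Theory, Algorithms, and Applications. Prentice Hall, 1993.

\bibitem{BT89}
F. Barahona and \'E. Tardos.
Note on Weintraub's minimum-cost circulation algorithm.
SIAM J. Comput. 18, 1989.

\bibitem{BGJV25}
J. van den Brand, H. Gholizadeh, Y. Jiang and T. de Vos.
Parallel minimum cost flow in near-linear work and square root depth for
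dense instances. arXiv:2503.13274, 2025.

\bibitem{CGGRT26}
A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf.
Bipartite matching is in NC. ECCC Report TR26-100, 2026.

\bibitem{C95}
E. Cohen. Approximate max-flow on small depth networks.
SIAM J. Comput. 24, 1995.

\bibitem{GT89}
A.V. Goldberg and R.E. Tarjan.
Finding minimum-cost circulations by canceling negative cycles.
J. ACM 36, 1989.

\bibitem{GSS82}
L.M. Goldschlager, R.A. Shaw and J. Staples.
The maximum flow problem is log space complete for P.
Theoret. Comput. Sci. 21, 1982.

\bibitem{GV85}
F. Granot and A.F. Veinott, Jr.
Substitutes, complements and ripples in network flows.
Math. Oper. Res. 10, 1985.

\bibitem{HS90}
D.S. Hochbaum and J.G. Shanthikumar.
Convex separable optimization is not much harder than linear
optimization. J. ACM 37, 1990.

\bibitem{I88}
N. Immerman. Nondeterministic space is closed under complementation.
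SIAM J. Comput. 17, 1988.

\bibitem{KLST01}
M.-Y. Kao, T.-W. Lam, W.-K. Sung and H.-F. Ting.
A decomposition theorem for maximum weight bipartite matchings.
SIAM J. Comput. 31, 2001.

\bibitem{KP26}
A. Karczmarz and P. Pilarski.
Strongly polynomial parallel maximum flow revisited.
arXiv:2608.12171, 2026.

\bibitem{KR90}
R.M. Karp and V. Ramachandran.
Parallel algorithms for shared-memory machines.
In Handbook of Theoretical Computer Science, Vol.~A. Elsevier, 1990.

\bibitem{KUW86}
R.M. Karp, E. Upfal and A. Wigderson.
Constructing a perfect matching is in Random NC. Combinatorica 6, 1986.

\bibitem{KS26}
S. Kopparty and S. Saraf.
On the CGGRT criterion for detecting bipartite perfect matchings in NC.
arXiv:2607.15554, 2026.

\bibitem{LS14}
Y.T. Lee and A. Sidford.
Path finding methods for linear programming. Proc. FOCS, 2014.

\bibitem{LP12}
A. Lingas and M. Persson.
A fast parallel algorithm for minimum-cost small integral flows.
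arXiv:1210.0340, 2012.

\bibitem{M60}
G.J. Minty. Monotone networks. Proc. Roy. Soc. London A 257, 1960.

\bibitem{M87}
K. Mulmuley.
A fast parallel algorithm to compute the rank of a matrix over an
arbitrary field. Combinatorica 7, 1987.

\bibitem{MVV87}
K. Mulmuley, U.V. Vazirani and V.V. Vazirani.
Matching is as easy as matrix inversion. Combinatorica 7, 1987.

\bibitem{O93}
J.B. Orlin. A faster strongly polynomial minimum cost flow algorithm.
Oper. Res. 41, 1993.

\bibitem{OS93}
J.B. Orlin and C. Stein.
Parallel algorithms for the assignment and minimum-cost flow problems.
Oper. Res. Lett. 14, 1993.

\bibitem{SS91}
M. Serna and P. Spirakis.
Tight RNC approximations to max flow. Proc. STACS, 1991.

\bibitem{SW92}
C. Stein and J. Wein.
Approximating the minimum-cost maximum flow is P-complete.
Inform. Process. Lett. 42, 1992.

\bibitem{S88}
R. Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata.
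Acta Inform. 26, 1988.

\bibitem{VY96}
S.A. Vavasis and Y. Ye.
A primal-dual interior point method whose running time depends only on
the constraint matrix. Math. Program. 74, 1996.

\bibitem{W91}
C. Wallacher.
A generalization of the minimum-mean cycle selection rule in cycle
canceling algorithms. Technical report, TU Braunschweig, 1991.

\end{thebibliography}
\end{document}
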